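# Additive Regression with Imperfect Variables: Minimax Rates and Limit Laws for Components of Any Dimension

Claude

*Autonomous unpublished manuscript*

*Abstract:* In this paper, we consider additive models with a Hilbert-space-valued response and multivariate predictors, where the $k$th predictor and the response are known only up to errors $a_{nk}$ and $b_n$. We show that these errors cost $\sum_k a_{nk}^{\min(\nu_k,1)}+b_n$, where $\nu_k$ is the smoothness of the $k$th component, whatever the dimensions of the predictors. Smooth backfitting attains this order and no estimator improves on it. For twice differentiable components of common dimension $L$, the limit law of Jeon and Van Bever (2022) requires $L\le3$ and predictor errors $o(n^{-(L+1)/(L+4)})$. We prove it for the same estimator, for every $L$ and for errors $o(n^{-2/(L+4)})$, and this exponent is optimal. We also cover predictors estimated from the responses, such as singular component scores. The main tool is a sup-norm bound on the inverse backfitting operator that holds even when the pairwise density estimators are inconsistent.

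## 1 Introduction

Regression with non-Euclidean data often involves variables that must be estimated before they can be used. A functional predictor is reduced to a few estimated scores, and a density-valued response is reconstructed from a sample. One then needs to know how accurate this first step must be.

We study this question for the additive model
$$Y=f_0+\sum_{j=1}^d f_j(\xi_j)+\epsilon,\qquad \mathrm E(\epsilon\mid\xi)=0,\tag{1.1}$$
where $Y$ lies in a separable Hilbert space $(\mathbb H,\|\cdot\|)$, $\xi=(\xi_1,\dots,\xi_d)$ and $\xi_j\in\mathbb R^{L_j}$. Optimal rates for additive models go back to Stone (1985). The smooth backfitting (SBF) method of Mammen et al. (1999) was extended to Hilbertian responses by Jeon and Park (2020), to multivariate components by Jeon et al. (2021), and to local polynomials by Jeon et al. (2022). Han et al. (2018) and Park et al. (2018) used estimated scores as univariate predictors. More recent work treats simultaneous inference (Kim and Choi (2026)), metric-space-valued responses (Choi et al. (2026)) and unknown dependent designs (Ferrere et al. (2026)). For a single regression function with estimated covariates, see Mammen et al. (2012) and Wu et al. (2026).

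To our knowledge, the strongest results for (1.1) with imperfect variables are those of Jeon and Van Bever (2022), hereafter JVB. They have three limitations.

First, JVB require $nh_j^{L_j}h_k^{L_k}/\log n\to\infty$ for $j\ne k$, where the $h_j$ are bandwidths. With the usual bandwidths, this means $L_jL_k<16$. Second, a predictor error $a_n$ enters their bound for differentiable components as $h^{1-L}a_n$. With a common dimension $L\ge2$, their limit law therefore excludes even root-$n$ consistent scores. Third, they assume that the regression errors are conditionally independent given the true and estimated predictors. This can fail for singular component scores; see Example 2.

We address all three. Theorem 1 removes the condition on pairs of bandwidths. Theorems 2 and 3 give $L^2$, pointwise and uniform rates in which the effect of imperfection is free of the dimensions. Theorem 4 shows that this effect cannot be reduced. Theorem 5 gives limit laws in all dimensions, and Theorem 6 treats response-dependent predictors.

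The usual analysis of SBF inverts the backfitting operator by showing that the pairwise density estimators converge. When $nh_j^{L_j}h_k^{L_k}\to0$, those estimators vanish on most of their domain. We use instead that the operator still concentrates in $L^2$ operator norm. Wahl (2014) used matrix concentration in this way to obtain $L^2$ risk bounds for series estimators with exact data. Our additional step is that a fixed power of the fluctuation of the operator maps $L^2$ boundedly into $L^\infty$. This bounds the inverse in sup-norm, and the bound survives any perturbation of the design by a small fraction of the bandwidth.

Section 2 describes the imperfect variables and Section 3 the estimator. Section 4 contains the main results, Section 5 treats response-dependent predictors, and Section 6 concludes. The proofs are in the Supplementary Material.

## 2 Examples of imperfect variables

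Let $(\xi^i,Y^i)$, $1\le i\le n$, be i.i.d. copies of $(\xi,Y)$ with errors $\epsilon^i$. We observe proxies $(\tilde\xi^i,\tilde Y^i)$, which may be dependent across $i$. Their accuracy is described by
$$\max_i|\tilde\xi^i_j-\xi^i_j|\le a_{nj}\quad(1\le j\le d),\qquad \max_i\|\tilde Y^i-Y^i\|\le b_n,\tag{2.1}$$
where $|\cdot|$ is the Euclidean norm and $a_{nj},b_n\to0$. We put $a_n=\sum_ja_{nj}$.

We call a $\sigma$-field $\mathcal F_n$ *exogenous* if all $\xi^i$ are $\mathcal F_n$-measurable and, given $\mathcal F_n$, the $\epsilon^i$ are independent with mean zero and $\mathrm E(\|\epsilon^i\|^2\mid\mathcal F_n)\le C$. Condition (C2) of JVB says that the $\xi^i$ and $\tilde\xi^i$ generate an exogenous $\sigma$-field.

**Example 1.** (Principal component scores) Let $X$ be a Hilbertian predictor with $\mathrm E\exp(c\|X\|)<\infty$ for some $c>0$. A score $\langle X^i-\mathrm EX,\psi\rangle$ is estimated by $\langle X^i-\bar X,\hat\psi\rangle$. If $\|\hat\psi-\psi\|=O_p(n^{-1/2})$, as for a simple eigenvalue of the covariance operator, then $a_{nj}=n^{-1/2}(\log n)^3$ is valid with probability tending to one. Suppose also that
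$$\mathrm E(\epsilon\mid X,\xi)=0,\qquad \mathrm E(\|\epsilon\|^2\mid X,\xi)\le C.\tag{2.2}$$
Then the $(X^i,\xi^i)$ generate an exogenous $\sigma$-field, and the estimated scores are measurable with respect to it. □

**Example 2.** (Singular component scores) Here $\hat\psi$ is a singular vector of the sample cross-covariance of $X$ and $Y$, and the last conclusion fails. Let $X_1,X_2,\epsilon$ be independent standard normal variables, $X=(X_1,X_2)$ and $Y=X_1+\epsilon$. The singular score is $\xi_1=X_1$. Let $\xi_2=X_2$ be observed exactly.

For $n\ge3$, the $\xi^i$ and $\tilde\xi^i$ determine $\hat\psi$, and hence $c_i=\langle X^i-\bar X,\hat\psi^\perp\rangle$. Since $\hat\psi$ is parallel to $\sum_i(X^i-\bar X)Y^i$, we have $\sum_ic_iY^i=0$. Thus they also determine $\sum_ic_i\epsilon^i$. If they were measurable for an exogenous $\sigma$-field, taking the conditional variance would give $\sum_ic_i^2(\epsilon^i)^2=0$ almost surely, which is false. □

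JVB give many further examples, including values of $b_n$ for reconstructed densities.

## 3 Estimation method

We estimate $f_j$ on a compact set $D_j\subset\mathbb R^{L_j}$. With $D=\prod_jD_j$, we identify it by $\mathrm E\{f_j(\xi_j)I(\xi\in D)\}=0$. Let $K_j$ be a radially symmetric probability density on $\mathbb R^{L_j}$ that is positive on the open unit ball and zero elsewhere. For $x,u\in D$, put
$$K_{h_j}(x_j,u_j)=\frac{K_j((u_j-x_j)/h_j)}{\int_{D_j}K_j((u_j-t)/h_j)\,dt},\qquad K_h(x,u)=\prod_jK_{h_j}(x_j,u_j).\tag{3.1}$$

Let $v_j(t)\in\mathbb R^{Q_j}$ list the monomials of degree at most $q_j$, starting with $1$, and let $V_j(x_j,u_j)=v_j((u_j-x_j)/h_j)$. For a tuple $g$ of square integrable maps $g_j:D_j\to\mathbb H^{Q_j}$, write $g[x,u]=\sum_jV_j(x_j,u_j)^\top g_j(x_j)$. We call the first entry $g_{j0}$ of $g_j$ its intercept. Let $\hat g$ minimize
$$\hat F(g)=\frac1n\sum_iI(\tilde\xi^i\in D)\int_D\|\tilde Y^i-g[x,\tilde\xi^i]\|^2K_h(x,\tilde\xi^i)\,dx.\tag{3.2}$$
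With $n_D=\sum_iI(\tilde\xi^i\in D)$, the SBF estimators are $\hat f_0=n_D^{-1}\sum_iI(\tilde\xi^i\in D)\tilde Y^i$ and
$$\hat f_j=\hat g_{j0}-\frac1{n_D}\sum_iI(\tilde\xi^i\in D)\int_{D_j}K_{h_j}(t,\tilde\xi^i_j)V_j(t,\tilde\xi^i_j)^\top\hat g_j(t)\,dt.\tag{3.3}$$

The SBF algorithm starts from any $g^{[0]}$ and minimizes $\hat F$ over $g_1,\dots,g_d$ in turn. We write $\hat f_j^{[r]}$ for (3.3) computed after $r$ sweeps. For $q_j\equiv0$, the normal equations of (3.2) are the backfitting equations of JVB, and $\hat f_j$ is their estimator.

## 4 Asymptotic properties of SBF estimator

### 4.1 Uniqueness, stability and algorithm convergence

Let $p$ be the density of $\xi$. Let $D_j^+$ be the closed $\varepsilon$-neighborhood of $D_j$ for a fixed $\varepsilon>0$, and put $D^+=\prod_jD_j^+$. Let $D_j^-(R)$ consist of the points of $D_j$ at distance at least $R$ from $\partial D_j$. Define
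$$\bar h=\max_jh_j,\qquad \lambda_n=\max_j\frac{\log n}{nh_j^{L_j}},\qquad \eta_n=\max_j\frac{a_{nj}}{h_j}.$$

**Condition (A).** For all $j$, the following hold.

- (A1) $\mathrm E\|\epsilon\|^\alpha\le C$ for some $\alpha>2$, and $\mathrm E(\|\epsilon\|^2\mid\xi)\le C$.
- (A2) $D_j$ is convex with nonempty interior, $p\le C$ on $D^+$, and $p\ge1/C$ on $D$.
- (A3) $K_j$ is Lipschitz continuous.
- (A4) $\bar h\to0$ and $n^{2/\alpha}\lambda_n\to0$.
- (A5) The bounds (2.1) hold with probability tending to one, and $\eta_n\le c_0$.

The constant $c_0\in(0,1)$ is fixed in Lemma S.5. It depends only on the domains, kernels, degrees and the constants in (A1) and (A2). Condition (A4) involves one bandwidth at a time. Condition (A5) replaces the requirements $a_{nj}=o(h_j^{L_j})$ and $a_{nj}=o(h_j^{1+L_j/2})$ of JVB.

**Remark 1.** If $\eta_n\to0$, it suffices that the maxima in (2.1) be $O_p(a_{nj})$ and $O_p(b_n)$. To see this, apply our results to $\ell_na_{nj}$ and $\ell_nb_n$, with $\ell_n\to\infty$ arbitrarily slowly. In this form, the hypotheses of Theorems 2 (with exponents at most one), 3 and 4 of JVB imply those of our Theorems 2, 3 and 5(ii), respectively. □

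**Theorem 1.** *Assume condition (A). There are constants $C$ and $\varrho<1$ such that, with probability tending to one, the following hold.*

*(i) The criterion (3.2) has a continuous minimizer, and all minimizers give the same $\hat f_j$ almost everywhere.*

*(ii) We have $\hat f_j(x_j)=\sum_iw_j^i(x_j)\tilde Y^i$, where the real weights depend only on the $\tilde\xi^i$ and satisfy*
$$\sup_{x_j\in D_j}\sum_i|w_j^i(x_j)|\le C,\qquad \sup_{x_j\in D_j}\max_i|w_j^i(x_j)|\le\frac{C}{nh_j^{L_j}}.$$

*(iii) For all $j$ and $r$, $\int_{D_j}\|\hat f_j^{[r]}-\hat f_j\|^2\le C\varrho^r\hat F(g^{[0]})$.*

### 4.2 Error rates

**Condition (B).** The $\tilde\xi^i$ are measurable with respect to some exogenous $\sigma$-field.

**Condition (C).** For all $j$, $f_j$ has Hölder norm of order $\nu_j>0$ at most $C$ on $D_j^+$, and $q_j\ge\lceil\nu_j\rceil-1$.

The Hölder norm controls the derivatives up to order $\lceil\nu_j\rceil-1$, and the Hölder constants of the highest ones with exponent $\nu_j-\lceil\nu_j\rceil+1$. Define
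$$\delta_n=\sum_ka_{nk}^{\min(\nu_k,1)}+b_n.$$

**Theorem 2.** *Assume conditions (A), (B) and (C). Then $\|\hat f_0-f_0\|=O_p(n^{-1/2}+\delta_n)$. For each $j$, the $L^2(D_j)$ norm of $\hat f_j-f_j$ and its norm at any point of $D_j$ are*
$$O_p\Big((nh_j^{L_j})^{-1/2}+\sum_kh_k^{\nu_k}+\delta_n\Big).$$
*The same bound holds for the sup-norm on $D_j$, with the first term multiplied by $(\log n)^{1/2}$. The underlying law may depend on $n$, provided that the constants in the conditions do not.*

The local constant estimator of JVB can exploit two derivatives when the design is smooth.

**Condition (D).** For all $j$, $q_j=0$, and $f_j$ is Lipschitz continuous on $D_j^+$ and twice continuously differentiable on $D_j$. The density $p$ is continuously differentiable on $D$.

**Theorem 3.** *Assume conditions (A), (B) and (D). On $D_j^-(2h_j)$, the $L^2$ and pointwise norms of $\hat f_j-f_j$ are*
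$$O_p\big((nh_j^{L_j})^{-1/2}+\bar h^2+\lambda_n+a_n+b_n\big).$$
*The same bound holds for the sup-norm, with the first term multiplied by $(\log n)^{1/2}$. On the whole of $D_j$, one adds $h_j^{3/2}$ to the $L^2$ bound and $h_j$ to the other two.*

For a common dimension $L$ and bandwidth $h$, Theorem 3 of JVB has $h^{1-L}a_n+h^{-L-1}a_n^2$ where we have $a_n$. Their bounds also contain $\sum_{k\ne j}(nh_k^{L_k})^{-1/2}$. This term is absent from Theorem 2, and in Theorem 3 it is replaced by $\lambda_n=o(\max_k(nh_k^{L_k})^{-1/2})$.

We now show that every term of $\delta_n$ is needed for every component. Let $\mathcal P_n$ be the class of joint laws of the true and observed variables that satisfy (A1), (A2), (B), the Hölder bounds in (C), and (2.1) almost surely. The constant $C$ in these conditions is fixed and sufficiently large. Put $\gamma_j=\nu_j/(2\nu_j+L_j)$.

**Theorem 4.** *Let $\mathbb H\ne\{0\}$, and let $a_{nk},b_n\to0$ be arbitrary.*

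*(i) There is $c>0$ such that, with the infimum taken over all estimators based on the proxies,*
$$\liminf_{n\to\infty}\ \inf_{\check f_j}\ \sup_{P\in\mathcal P_n}P\big(\|\check f_j-f_j\|_{L^2(D_j)}\ge c(n^{-\gamma_j}+\delta_n)\big)\ge\tfrac12.$$

*(ii) Suppose that $\gamma_jL_k/\nu_k<1-2/\alpha$ for all $k$. Take Lipschitz kernels, $q_k=\lceil\nu_k\rceil-1$ and $h_k=\max(n^{-\gamma_j/\nu_k},a_{nk}/c_0)$. Then $\|\hat f_j-f_j\|_{L^2(D_j)}=O_p(n^{-\gamma_j}+\delta_n)$ uniformly over $\mathcal P_n$.*

*(iii) If $\alpha>2+\max_kL_k/\nu_k$, the minimax rate for $f=f_0+\sum_jf_j$ in $L^2(D)$ is $\max_jn^{-\gamma_j}+\delta_n$, and SBF attains it.*

*All three parts hold for the sup-norm, with $n$ replaced by $n/\log n$ in the powers of $n$.*

The condition in (ii) allows the other components to be undersmoothed, as in Horowitz et al. (2006). As $\alpha\to\infty$, it becomes the condition in Corollary 4 of Wahl (2014), which concerns $L^2$ risk with exact data.

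### 4.3 Asymptotic distribution

**Condition (E).** The law of $(\xi,Y)$ is fixed, $p$ is continuous on $D$, $\mathrm E(\|\epsilon\|^\alpha\mid\xi=\cdot)$ is bounded on $D$, and $\eta_n\to0$.

With $D_{-j}=\prod_{k\ne j}D_k$, define
$$p_j(x_j)=\int_{D_{-j}}p(x)\,dx_{-j},\qquad \Sigma_j(x_j)=\int_{D_{-j}}\mathrm E(\epsilon\otimes\epsilon\mid\xi=x)\,p(x)\,dx_{-j}.$$
Let $K_j^*=e_0^\top(\int v_jv_j^\top K_j)^{-1}v_jK_j$, where $e_0=(1,0,\dots,0)^\top$. Thus $K_j^*=K_j$ when $q_j=0$. Let $G_1,\dots,G_d$ be independent centered Gaussian elements of $\mathbb H$ with covariance operators $p_j(x_j)^{-2}\Sigma_j(x_j)\int(K_j^*)^2$.

To describe the bias under (D), put $L=\max_jL_j$ and $r_n=n^{-2/(L+4)}$. Suppose that
$$h_j\asymp n^{-1/(L_j+4)},\qquad h_jn^{1/(L+4)}\to\kappa_j\qquad(1\le j\le d).\tag{4.1}$$
With $\mu_j=\int t_1^2K_j(t)\,dt$, let
$$\beta_j(x)=\kappa_j^2\mu_j\sum_{l=1}^{L_j}\frac{\partial f_j(x_j)}{\partial x_{jl}}\,\frac{\partial\log p(x)}{\partial x_{jl}}.$$
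Let $\sum_j\Delta_j(x_j)$ be the projection of $\sum_j\beta_j$ onto the additive maps in $L^2(D,p)$, normalized by $\int_D\Delta_jp=\int_D\beta_jp$. Put $\Theta_j=\Delta_j+\frac12\kappa_j^2\mu_j\sum_l\partial^2f_j/\partial x_{jl}^2$.

**Theorem 5.** *Assume conditions (A), (B) and (E). Let each $x_j$ be an interior point of $D_j$ and a Lebesgue point of $\Sigma_j$ in trace norm; almost every point qualifies.*

*(i) Under (C), jointly over those $j$ for which $(nh_j^{L_j})^{1/2}(\sum_kh_k^{\nu_k}+\delta_n)\to0$,*
$$(nh_j^{L_j})^{1/2}\{\hat f_j(x_j)-f_j(x_j)\}\overset d\to G_j.$$

*(ii) Under (D) and (4.1), if $a_n+b_n=o(r_n)$, then jointly over all $j$,*
$$r_n^{-1}\{\hat f_j(x_j)-f_j(x_j)\}\overset d\to\Theta_j(x_j)+\kappa_j^{-L/2}G_j,$$
*where the Gaussian term is omitted if $L_j<L$.*

Part (ii) is the limit law of JVB. For $d\ge2$ and $L_j\equiv L$, the requirements compare as follows.

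| | JVB, Theorem 4 | Theorem 5(ii) |
|---|---|---|
| Dimension | $L\le3$ | every $L$ |
| Predictor error | $o(n^{-(L+1)/(L+4)})$ | $o(n^{-2/(L+4)})$ |
| Scores of Example 1 | $L=1$ | every $L$ |

The exponent $2/(L+4)$ is optimal. If $a_n/r_n\to\infty$, Theorem 4(i) shows that no estimator has error $O_p(r_n)$ uniformly. This part of its proof uses only linear maps and constant design densities.

## 5 Case of response-dependent predictors

We now let the proxies depend on the responses through an estimated parameter of arbitrary dimension.

**Condition (F).**

- (F1) There are an exogenous $\sigma$-field $\mathcal F_n$, a random element $\hat\theta$ of a separable Hilbert space $\mathbb H_*$, and $\mathcal F_n$-measurable vectors $\bar\xi_j^i$ and linear maps $U_j^i:\mathbb H_*\to\mathbb R^{L_j}$ such that, with probability tending to one, for all $i$ and $j$,
$$\tilde\xi_j^i=\bar\xi_j^i+U_j^i\hat\theta,\qquad\|\hat\theta\|\le1,\qquad|\bar\xi_j^i-\xi_j^i|+\|U_j^i\|\le a_{nj}.$$
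- (F2) Each $K_j$ has Lipschitz continuous derivatives of order $m-1$, for an integer $m\ge2$.

Nothing is assumed about how $\hat\theta$ depends on the data. The kernels of JVB satisfy (F2) with $m=2$. Define
$$\tau_n=\eta_n^m+\eta_n\lambda_n^{1/2}+n^{1/\alpha}\lambda_n.$$

**Theorem 6.** *Replace condition (B) by condition (F).*

*(i) The bounds of Theorems 2 and 3 hold on $D_j^-(5h_j)$ after adding $\tau_n$. Their versions on $D_j$ hold after also adding $a_{nj}h_j^{-1/2}$ for the $L^2$ norm and $a_{nj}h_j^{-1}$ for the other norms.*

*(ii) Theorem 5(i) holds for those $j$ with $(nh_j^{L_j})^{1/2}\tau_n\to0$. Theorem 5(ii) holds if $\tau_n=o(r_n)$.*

*If neither (B) nor (F) is assumed, both parts hold with $m=1$.*

Consider singular component scores under the moment condition of Example 1 and (2.2), with $\|\hat\psi-\psi\|=O_p(n^{-1/2})$. Proposition 2 of JVB gives this rate for simple singular values and exact responses. Write
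$$\langle X^i-\bar X,\hat\psi\rangle=\langle X^i-\bar X,\psi\rangle+\langle X^i-\bar X,\hat\psi-\psi\rangle,$$
and let $\hat\theta$ stack the finitely many vectors $n^{1/2}(\hat\psi-\psi)/\log n$. Then (F1) holds with $a_{nj}=n^{-1/2}(\log n)^3$.

Under (4.1), we have $\eta_n=O(n^{-3/10}(\log n)^3)$, $r_n\ge n^{-2/5}$ and $\lambda_n\asymp r_n^2\log n$. Also, (A4) means $\alpha>(L+4)/2$. Hence $\tau_n=o(r_n)$ for $m=2$, and the limit law holds for these scores in all dimensions. If every $L_j\ge3$, then $m=1$ suffices, so (2.2) is not needed either.

## 6 Conclusion

We determined the cost of imperfect variables in multivariate Hilbertian additive regression and showed that SBF attains it in every dimension. Some questions remain. The number of components is fixed, and our bandwidths use the smoothness and the error levels. The rate for a single component is matched only under the condition of Theorem 4(ii). We do not claim that the additional terms in Theorem 6 are sharp.

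# Supplementary Material

We write "whp" for "with probability tending to one". The constants $C$ and $c$ may change from line to line, and in Sections S.1 and S.2 they do not depend on $c_0$. We take $n$ so large that $a_{nj}\le h_j\le\min(1,\varepsilon)$ and $h_j^{-L_j}\le n$. Condition (A) is assumed everywhere except in the proof of the lower bounds.

## S.1 Some general lemmas

We use two inequalities for random elements of a separable Hilbert space. The first is Bernstein's inequality (Pinelis (1994); Bosq (2000), Theorem 2.6). If the $Z_i$ are independent and centered, $\|Z_i\|\le b$ and $\sum_i\mathrm E\|Z_i\|^2\le v$, then
$$\mathrm P\Big(\Big\|\sum_iZ_i\Big\|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2v+2bt/3}\Big).\tag{S.1}$$
The second is Lemma 1 of Oliveira (2010), in the Hilbert space form noted after that lemma. If the $Z_i$ are i.i.d., $\|Z_1\|\le b$ and $\|\mathrm EZ_1\otimes Z_1\|_{\rm op}\le1$, then
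$$\mathrm P\Big(\Big\|\frac1n\sum_iZ_i\otimes Z_i-\mathrm EZ_1\otimes Z_1\Big\|_{\rm op}\ge t\Big)\le(2n)^2\exp\Big(-\frac{nt^2}{16b^2+8b^2t}\Big).\tag{S.2}$$

**Lemma S.1.** *(i) For $x\in D_j$ and $0<h\le1$, the set $\{t:|t|\le1/2,\ x+ht\in D_j\}$ contains a ball of radius $c$.*

*(ii) In any ball of radius $R$, the points within distance $t$ of $\partial D_j$ have volume at most $CtR^{L_j-1}$.*

*Proof.* (i) Fix a ball $\mathcal B\subset D_j$. By convexity, the set contains $(\mathcal B-x)/(2+2\operatorname{diam}D_j)$.

(ii) The signed distance to $\partial D_j$, taken negative inside, is convex and has a unit gradient almost everywhere. Above its minimum, each level set bounds a convex body. Surface area is monotone under inclusion of convex bodies, so the part of a level set inside the ball has area at most $CR^{L_j-1}$. The coarea formula finishes the proof. □

Put $\Phi_j=K_{h_j}V_j$ and $\Psi_j=K_{h_j}V_jV_j^\top$. By Lemma S.1(i), the denominator in (3.1) has exact order $h_j^{L_j}$. Its Lipschitz constant is $O(h_j^{L_j-1})$. This gives two facts.

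- (K1) On $D_j\times D_j$, the maps $K_{h_j}$, $\Phi_j$ and $\Psi_j$ vanish for $|x-u|\ge h_j$, are bounded by $Ch_j^{-L_j}$, and have Lipschitz constant $Ch_j^{-L_j-1}$.
- (K2) For all $x\in D_j$, $\int_{D_j}\Psi_j(x,u)\,du\succeq c\,\mathrm{Id}$.

For (K2), note that $K_j\ge c$ on $|t|\le1/2$. Moreover, the integral of $v_jv_j^\top$ over a ball of fixed radius is positive definite and continuous in the center.

For $x\in D_j$ and $\varphi:D^+\to[0,\infty)$, define
$$\omega_j^i(x)=h_j^{-L_j}I(\xi^i\in D^+,\ |\xi_j^i-x|\le2h_j),\qquad N_j[\varphi](x)=\frac1n\sum_i\omega_j^i(x)\varphi(\xi^i),$$
$$\bar N_j[\varphi](x)=h_j^{-L_j}\int_{D^+}\varphi(u)I(|u_j-x|\le4h_j)\,du.$$

**Lemma S.2.** *Let $\varphi:D^+\to[0,1]$ be nonrandom, possibly depending on $n$. Whp, for all $k\ne j$, $x\in D_j$ and $y\in D_k$,*
$$N_j[\varphi](x)\le C\{\bar N_j[\varphi](x)+\lambda_n\},\qquad\frac1n\sum_i\omega_j^i(x)\omega_k^i(y)\le C(1+\lambda_nh_j^{-L_j}).$$
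*Moreover, uniformly in $x$,*
$$\frac1n\sum_i\omega_j^i(x)\varphi(\xi^i)\|\epsilon^i\|\le C\bar N_j[\varphi](x)+O_p(n^{1/\alpha}\lambda_n).$$

*Proof.* By (S.1), a sum of independent variables in $[0,b]$ exceeds twice its mean plus $Cb\log n$ with probability at most $n^{-3}$. Take an $h_j$-net of $D_j$ with $O(n)$ points. If $x'$ is the net point nearest to $x$, then $B(x,2h_j)\subset B(x',3h_j)\subset B(x,4h_j)$. A union bound over the net, or over pairs of net points, gives the first two claims.

For the last claim, apply the same argument with the extra factor $\min(\|\epsilon^i\|,Tn^{1/\alpha})$. Its conditional mean given $\xi^i$ is bounded. The truncation changes some term with probability at most $CT^{-\alpha}$. □

We apply this lemma to the boundary sets
$$S=\{u\in D^+:\operatorname{dist}(u_l,\partial D_l)\le a_{nl}\text{ for some }l\},\qquad S_k'=\{u\in D^+:\operatorname{dist}(u_k,\partial D_k)\le7h_k\}.$$
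Let $\iota_j$ be the indicator of $D_j\setminus D_j^-(5h_j)$. For $k\ne j$, Lemma S.1(ii) gives
$$\begin{aligned}&\bar N_j[1]\le C,&&\bar N_j[1_S]\le C\{(a_{nj}/h_j)\iota_j+a_n\}\le C\eta_n,\\&\bar N_j[1_{S_k'}]\le Ch_k,&&\bar N_j[1_{S\cap S_k'}]\le C(\eta_nh_k+a_n).\end{aligned}\tag{S.3}$$
It also gives $\mathrm P(\xi\in S)\le Ca_n$ and $\int\iota_j\le Ch_j$.

**Lemma S.3.** *Put $t_n=\{\log n/(nh_j^{L_j})\}^{1/2}$. Let $W^i(x)$, $x\in D_j$, be Hilbert-space-valued random maps.*

*(i) Suppose that $W^i(x)=W(x,\xi^i)$ for a nonrandom $W$, that $\|W^i(x)\|\le C\omega_j^i(x)$, and that $W^i$ has Lipschitz constant at most $n^C$. Then, whp, $\sup_x\|n^{-1}\sum_iW^i(x)-\mathrm EW^1(x)\|\le Ct_n$.*

*(ii) Suppose that the $W^i$ are measurable for an exogenous $\mathcal F_n$. Suppose that, whp, they have Lipschitz constants at most $n^C$ and satisfy $n^{-1}\sum_i\|W^i(x)\|\le C$ and $\max_i\|W^i(x)\|\le Ch_j^{-L_j}$ for all $x$. Then, whp, $\sup_x\|n^{-1}\sum_iW^i(x)\otimes\epsilon^i\|\le Ct_n$.*

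*Proof.* In (ii), replace $\epsilon^i$ by $\epsilon^iI(\|\epsilon^i\|\le1/t_n)$. This changes some term with probability at most $Cn\lambda_n^{\alpha/2}\to0$. The truncated errors have conditional means of norm at most $Ct_n$, by the conditional second moment bound. Conditional centering therefore changes the sum by at most $Ct_n$.

In both parts, (S.1) now applies at each $x$ with $b=Ct_n/\log n$ and $v=Ct_n^2/\log n$. In (ii) it is applied given $\mathcal F_n$, on the event where the assumed bounds hold. A union bound over a net of polynomial size, with the Lipschitz property, completes the proof. □

## S.2 Specific lemmas

Call $z=(z^1,\dots,z^n)$ *admissible* if $|z_j^i-\xi_j^i|\le a_{nj}$ for all $i,j$. The true design, denoted by the subscript $\xi$, is admissible, and so is the observed one whp. Write
$$P_z\varphi=\frac1n\sum_iI(z^i\in D)\varphi(z^i),$$
where $P_z$ always acts on the variable $u$. For admissible $z$,
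$$I(z^i\in D)=I(\xi^i\in D)\ \text{ unless }\xi^i\in S,\qquad I(z^i\in D)|\Phi_j(x,z_j^i)|\le C\omega_j^i(x).\tag{S.4}$$
The last bound also holds for $\Psi_j$.

Let $\|\cdot\|_2$ be the norm of $\prod_jL^2(D_j,\mathbb H^{Q_j})$, and let $\|\cdot\|_\infty$ be the sup-norm on its subspace $\mathcal C$ of continuous tuples. We define three operators.

- $A_z$ multiplies $g_j(x)$ by the matrix $A_{z,j}(x)=P_z\Psi_j(x,u_j)$.
- $B_z$ is the integral operator with zero diagonal blocks and kernels $P_z\Phi_j(x,u_j)\Phi_k(y,u_k)^\top$ for $j\ne k$.
- $J$ is given by $(Jg)_1=0$ and $(Jg)_j=e_0\int_{D_j}g_{j0}$ for $j\ge2$.

Put $M_z=A_z+B_z+J$. These operators have real kernels, so they act for any $\mathbb H$, including $\mathbb R$, and their $L^2$ norms do not depend on $\mathbb H$. Since $K_{h_j}(\cdot,u_j)$ integrates to one,
$$\langle g,(A_z+B_z)g\rangle=P_z\int_D\|g[x,u]\|^2K_h(x,u)\,dx.\tag{S.5}$$
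By (S.4), Lemma S.2 and the Schur test, whp $A_z$ and $B_z$ are bounded by $C$ in both norms, for all admissible $z$.

**Lemma S.4.** *Whp, for all admissible $z$, the operators $A_z-A_\xi$ and $B_z-B_\xi$ have norm at most $C(\eta_n+\lambda_n)$, both on $L^2$ and on $\mathcal C$.*

*Proof.* By (K1) and (S.4), the $(j,k)$ kernel of $B_z-B_\xi$ is bounded by
$$\frac Cn\sum_i\{\eta_n+1_S(\xi^i)\}\,\omega_j^i(x)\,\omega_k^i(y).$$
Its integral in $y$ is at most $CN_j[\eta_n+1_S](x)\le C(\eta_n+\lambda_n)$, by Lemma S.2 and (S.3). The same bound holds for its integral in $x$. This bounds the norm on $\mathcal C$ and, by the Schur test, the norm on $L^2$. Likewise, $|A_{z,j}-A_{\xi,j}|\le CN_j[\eta_n+1_S]$. □

The next lemma is the main step.

**Lemma S.5.** *There is $c_0\in(0,1)$ such that, if $\eta_n\le c_0$, then whp, for all admissible $z$ and all $x\in D_j$,*
$$A_{z,j}(x)\succeq c\,\mathrm{Id},\qquad M_z\succeq c\,\mathrm{Id},\qquad\|M_z^{-1}\|_{\mathcal C\to\mathcal C}\le C.$$

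*Proof.* Let $\bar A=\mathrm EA_\xi$, $\bar B=\mathrm EB_\xi$ and $\bar M=\bar A+\bar B+J$.

*Step 1: the population operator.* By (A2), (K1) and (K2), we have $c\,\mathrm{Id}\preceq\bar A_j(x)\preceq C\,\mathrm{Id}$, and $\bar B+J$ has a continuous kernel bounded by $C$. Hence
$$\|\bar B+J\|_{L^2\to\mathcal C}\le C.\tag{S.6}$$

For a lower bound we compare with a product measure, in the spirit of Stone (1985). Under the probability measure proportional to $K_h(x,u)\,dx\,du$ on $D\times D$, the elements $Z_j=V_j(x_j,u_j)^\top g_j(x_j)$ are independent. Let $m_j$ be their means. The second moment of $\sum_jZ_j$ is $\|\sum_jm_j\|^2$ plus the sum of the variances, and $Z_j-m_j=V_j^\top(g_j-e_0m_j)$. Thus (S.5), (A2) and (K2) give
$$\langle g,\bar Mg\rangle\ge c\Big\{\sum_j\|g_j-e_0m_j\|_2^2+\Big\|\sum_jm_j\Big\|^2+\sum_{j\ge2}\Big\|\int g_{j0}\Big\|^2\Big\}.$$
The first and third terms control $\|m_j\|^2$ for $j\ge2$. The second then controls $\|m_1\|^2$. Therefore $\bar M\succeq c\,\mathrm{Id}$.

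*Step 2: concentration.* Define the real tuples
$$\phi_z^i=I(z^i\in D)\big(\Phi_j(\cdot,z_j^i)\big)_{1\le j\le d}.$$
By Jensen's inequality and (S.5), for real $g$,
$$\frac1n\sum_i\langle g,\phi_z^i\rangle^2\le\langle g,M_zg\rangle.\tag{S.7}$$
Hence $\|\mathrm E\phi_\xi^1\otimes\phi_\xi^1\|_{\rm op}\le C$. Also, $\|\phi_\xi^i\|_2^2\le Cn\lambda_n/\log n$. Since $B_\xi$ is the off-diagonal part of $n^{-1}\sum_i\phi_\xi^i\otimes\phi_\xi^i$, inequality (S.2) applies to it. Lemma S.3(i) applies to $A_\xi$. We obtain, whp,
$$\|B_\xi-\bar B\|_{L^2\to L^2}+\max_j\sup_x|A_{\xi,j}(x)-\bar A_j(x)|\le C\lambda_n^{1/2}.\tag{S.8}$$
In particular, $M'=\bar A+B_\xi+J\succeq c\,\mathrm{Id}$.

*Step 3: inversion in sup-norm.* Let $\mathcal E=\bar A^{-1}(\bar B-B_\xi)$. Whp,
$$\|\mathcal E\|_{\mathcal C\to\mathcal C}\le C,\qquad\|\mathcal E\|_{L^2\to\mathcal C}\le Cn^{1/2},\qquad\|\mathcal E\|_{L^2\to L^2}\le n^{-1/\alpha}.$$
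The second bound uses $\|\Phi_k(\cdot,u_k)\|_2\le Cn^{1/2}$ and $N_j[1]\le C$. The third uses (S.8) and (A4). For the fixed integer $l=\lceil\alpha/2\rceil+1$, it follows that
$$\|\mathcal E^l\|_{L^2\to\mathcal C}\le Cn^{1/2-(l-1)/\alpha}\le C.$$

Let $r\in\mathcal C$ and $g=M'^{-1}r$, so that $\|g\|_2\le C\|r\|_\infty$. Then $g=s+\mathcal Eg$ with $s=\bar A^{-1}\{r-(\bar B+J)g\}$. By (S.6), $\|s\|_\infty\le C\|r\|_\infty$. Iterating,
$$g=s+\mathcal Es+\dots+\mathcal E^{l-1}s+\mathcal E^lg.$$
Thus $g\in\mathcal C$ and $\|g\|_\infty\le C\|r\|_\infty$.

*Step 4: perturbation.* By Lemma S.4 and (S.8), $M_z-M'$ and $A_z-\bar A$ have norm at most $C(\eta_n+\lambda_n^{1/2})$ on both spaces. For a small enough $c_0$, the lower bounds persist and a Neumann series bounds $M_z^{-1}$ on $\mathcal C$. □

In particular, $P_z1=\int e_0^\top A_{z,j}e_0\ge c$. For $y=(y^1,\dots,y^n)$, define
$$s_z(y)=\frac1n\sum_i\phi_z^iy^i,\qquad\Pi_{z,j}g=g_{j0}-\frac1{P_z1}\int_{D_j}e_0^\top A_{z,j}g_j,\qquad\Gamma_{z,j}=\Pi_{z,j}M_z^{-1}.$$
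Then $\Gamma_{z,j}s_z(y)=\sum_iw_{z,j}^iy^i$, where $w_{z,j}^i=n^{-1}\Gamma_{z,j}\phi_z^i$.

**Lemma S.6.** *Whp, the following hold for all admissible $z$ and all $x\in D_j$.*

*(i) We have $\sum_i|w_{z,j}^i(x)|\le C$, and each weight has Lipschitz constant at most $n^C$. Moreover,*
$$nw_{z,j}^i(x)=I(z^i\in D)\,e_0^\top A_{z,j}(x)^{-1}\Phi_j(x,z_j^i)-\rho^i(x),$$
*where $\max_i|\rho^i(x)|+n^{-1}\sum_i\rho^i(x)^2\le C(1+\lambda_nh_j^{-L_j})$.*

*(ii) If $r\in\mathcal C$ satisfies $\|r_k(y)\|\le t+t_k\iota_k(y)$ for all $k$ and $y$, with $t,t_k\ge0$, then*
$$\|\Gamma_{z,j}r(x)\|\le C\Big\{t+t_j\iota_j(x)+\sum_kt_k(h_k+\lambda_n)\Big\}.$$

*Proof.* (i) Take $y^i=\operatorname{sign}w_{z,j}^i(x)$. Then $\|s_z(y)\|_\infty\le C$, so Lemma S.5 bounds the sum of the absolute weights.

Let $\chi_x$ be the real continuous tuple representing the functional
$$g\mapsto e_0^\top A_{z,j}(x)^{-1}\{(B_z+J)g\}_j(x)+\frac1{P_z1}\int e_0^\top A_{z,j}g_j.$$
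The identity $M_z^{-1}=A_z^{-1}-A_z^{-1}(B_z+J)M_z^{-1}$ and the symmetry of $M_z$ give the stated expansion, with $\rho^i(x)=\langle M_z^{-1}\chi_x,\phi_z^i\rangle$. By Lemma S.2,
$$\|\chi_x\|_1\le C,\qquad\|\chi_x\|_\infty\le C(1+\lambda_nh_j^{-L_j}).$$
Since $\|\phi_z^i\|_1\le C$, Lemma S.5 gives $|\rho^i(x)|\le C\|\chi_x\|_\infty$. By (S.7),
$$\frac1n\sum_i\rho^i(x)^2\le\langle\chi_x,M_z^{-1}\chi_x\rangle\le C\|\chi_x\|_1\|\chi_x\|_\infty.$$
Finally, (K1) shows that $A_{z,j}(x)^{-1}$, $\Phi_j(x,\cdot)$ and $\chi_x$ have Lipschitz constants in $x$ that are polynomial in $n$. So do the weights.

(ii) We use $M_z^{-1}r=A_z^{-1}r-M_z^{-1}(B_z+J)A_z^{-1}r$. If $z^i\in D$, then $\int|\Phi_k(y,z_k^i)|\iota_k(y)\,dy\le C1_{S_k'}(\xi^i)$. By Lemma S.2, (S.3) and $\int\iota_k\le Ch_k$,
$$\|(B_z+J)A_z^{-1}r\|_\infty\le C\Big\{t+\sum_kt_k(h_k+\lambda_n)\Big\}.$$
Lemma S.5 then bounds $M_z^{-1}r$ as claimed. The centering term in $\Pi_{z,j}$ is at most $C$ times the $L^1$ norm of $M_z^{-1}r$, so it obeys the same bound. □

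## S.3 Proof of Theorem 1

From now on, $z$ is the observed design. By (S.5),
$$\hat F(g)=\langle g,(A_z+B_z)g\rangle-2\langle g,s_z(\tilde Y)\rangle+\text{const}.$$
A *shift* of $g$ adds constants with sum zero to its intercepts. Shifts leave $\hat F(g)$, $(A_z+B_z)g$ and $\Pi_{z,j}g$ unchanged, and each $g$ has exactly one shift annihilated by $J$. Hence the minimizers of $\hat F$ are the shifts of the unique minimizer $M_z^{-1}s_z(\tilde Y)$ of $\hat F(g)+\langle g,Jg\rangle$. The same observations give
$$\hat f_j=\Gamma_{z,j}s_z(\tilde Y),\qquad\Gamma_{z,j}(A_z+B_z)g=\Pi_{z,j}g.\tag{S.9}$$
Parts (i) and (ii) now follow from Lemmas S.5 and S.6(i).

For (iii), put $\mathcal Q(e)=\langle e,(A_z+B_z)e\rangle$, so that $\mathcal Q(g-\hat g)=\hat F(g)-\hat F(\hat g)$. Applying $M_z\succeq c\,\mathrm{Id}$ to the shift of $e$ annihilated by $J$ gives
$$c\|\Pi_{z,j}e\|_2^2\le\mathcal Q(e)\le C\|(A_z+B_z)e\|_2^2.$$
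Let $e$ and $e'$ be the errors before and after a sweep. Exact minimization in each block gives
$$\mathcal Q(e)-\mathcal Q(e')=\langle e'-e,A_z(e'-e)\rangle,\qquad\{(A_z+B_z)e'\}_j=\sum_{k>j}B_{z,jk}(e_k'-e_k).$$
Thus $\mathcal Q(e')\le C\|e'-e\|_2^2\le C'\{\mathcal Q(e)-\mathcal Q(e')\}$. This proves (iii) with $\varrho=C'/(1+C')$. □

## S.4 Proof of Theorem 2

We first derive a decomposition that does not use (B). It holds under (C), and under (D) with $\delta_n=a_n+b_n$. For a nonrandom $F\in\mathcal C$, define
$$T_k(u_k)=f_k(u_k)-\int_{D_k}\Phi_k(y,u_k)^\top F_k(y)\,dy,$$
$$H_j(x,u)=f_j(u_j)-V_j(x,u_j)^\top F_j(x)+\sum_{k\ne j}T_k(u_k),\qquad R_{z,j}(x)=P_z\Phi_j(x,u_j)H_j(x,u).$$

Write $\tilde Y^i=f(z^i)+\epsilon^i+\zeta^i$. Whp, $\|\zeta^i\|\le C\delta_n$ whenever $z^i\in D$. Let $F'$ be $F$ with $f_0$ added to its first intercept. Then
$$s_z(\tilde Y)=(A_z+B_z)F'+R_z+s_z(\epsilon)+s_z(\zeta),\qquad\Pi_{z,j}F'=F_{j0}-\frac{P_z(f_j-T_j)}{P_z1}.$$
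The identification constraint gives $P_\xi f_j=O_p(n^{-1/2})$. By (S.4) and $\mathrm P(\xi\in S)\le Ca_n$, we have $P_zf_j-P_\xi f_j=O_p(\delta_n)$. With $\mathcal N_j=\Gamma_{z,j}s_z(\epsilon)$, (S.9) therefore yields, uniformly on $D_j$,
$$\hat f_j-F_{j0}=\mathcal N_j+\Gamma_{z,j}R_z+\frac{P_zT_j}{P_z1}+O_p(n^{-1/2}+\delta_n).\tag{S.10}$$
Similarly, (S.4) and (A1) give $n^{-1}\sum_iI(z^i\in D)\epsilon^i=O_p(n^{-1/2}+a_n)$. Together with the bounds on $P_zf_j$ and $\zeta^i$, this proves the claim for $\hat f_0$.

Under (C), choose $F_j(x)$ so that $V_j(x,\cdot)^\top F_j(x)$ is the Taylor polynomial of $f_j$ at $x$ of degree $\lceil\nu_j\rceil-1$. Then $F_{j0}=f_j$, $\|T_k\|\le Ch_k^{\nu_k}$ and $\|R_z\|_\infty\le C\sum_kh_k^{\nu_k}$. By Lemma S.5,
$$\hat f_j-f_j=\mathcal N_j+O_p\Big(\sum_kh_k^{\nu_k}+n^{-1/2}+\delta_n\Big)\quad\text{uniformly on }D_j.\tag{S.11}$$

Under (B), the weights are $\mathcal F_n$-measurable. By Lemma S.6(i), whp $\mathrm E(\|\mathcal N_j(x)\|^2\mid\mathcal F_n)\le C/(nh_j^{L_j})$ for all $x$. The conditional Markov inequality gives the pointwise and $L^2$ rates. Lemma S.3(ii) with $W^i=nw_{z,j}^i$ gives the uniform rate. All bounds depend on the law only through the constants in the conditions. □

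## S.5 Proof of Theorem 3

We use (S.10) with the local averages
$$F_j(x)=\frac{\int_{D_j}K_{h_j}(x,u)f_j(u)\,du}{\int_{D_j}K_{h_j}(x,u)\,du}.$$
We have $F_j-f_j=O(h_j)$ on $D_j$. By radial symmetry, uniformly on $D_j^-(2h_j)$,
$$F_j-f_j=\tfrac12h_j^2\mu_j\sum_l\partial^2f_j/\partial x_{jl}^2+o(h_j^2).\tag{S.12}$$
Hence $T_k=O(h_k)$ on $D_k$, and $T_k=O(h_k^2)$ on $D_k^-(3h_k)$. For $|u-u'|\le h_k$, (K1) gives
$$T_k(u)-T_k(u')=f_k(u)-f_k(u')-\int\{K_{h_k}(y,u)-K_{h_k}(y,u')\}\{F_k(y)-f_k(u)\}\,dy=O(|u-u'|).$$

*Effect of the proxies.* Let $\varphi_j=h_j+\bar h^2+\sum_{k\ne j}h_k1_{S_k'}$. Suppose that $\omega_j^i(x)\ne0$ and that $u\in\{\xi^i,z^i\}$ lies in $D$. Then $\|H_j(x,u)\|\le C\varphi_j(\xi^i)$. If both points lie in $D$, the two values of $H_j$ differ by at most $Ca_n$. By (K1), (S.4), Lemma S.2 and (S.3), whp,
$$\|R_{z,j}(x)-R_{\xi,j}(x)\|\le CN_j\big[(a_{nj}/h_j+1_S)\varphi_j+a_n\big](x)\le C(a_n+\eta_n\bar h^2+\bar h\lambda_n).$$
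Lemma S.3(i), applied to the summands of $R_{\xi,j}/\bar h$, then gives
$$\|R_z-\mathrm ER_\xi\|_\infty=O_p(a_n+\eta_n\bar h^2+\bar h\lambda_n^{1/2}).\tag{S.13}$$

*The expectation.* For $x\in D$, let
$$\Lambda_k(x)=\int_Dp(u)K_h(x,u)\{f_k(u_k)-F_k(x_k)\}\,du.$$
By Fubini's theorem, and by the argument used for $P_zf_j$,
$$\mathrm ER_{\xi,j}(x_j)=\sum_k\int_{D_{-j}}\Lambda_k(x)\,dx_{-j},\qquad P_zT_j=\int_D\Lambda_j+O_p(n^{-1/2}+a_n).\tag{S.14}$$
By the definition of $F_k$, the value $\Lambda_k(x)$ does not change if we subtract from $p(u)$ its value with $u_k$ replaced by $x_k$. Hence $\Lambda_k=O(h_k^2)$ on $D$. A first-order expansion of both factors also gives, uniformly on $\prod_lD_l^-(2h_l)$,
$$\Lambda_k(x)=h_k^2\mu_k\sum_l\frac{\partial f_k(x_k)}{\partial x_{kl}}\frac{\partial p(x)}{\partial x_{kl}}+o(h_k^2).\tag{S.15}$$

Since $\bar h\lambda_n^{1/2}\le\bar h^2+\lambda_n$, (S.10) becomes
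$$\hat f_j-F_j=\mathcal N_j+O_p(\bar h^2+\lambda_n+a_n+b_n+n^{-1/2})$$
uniformly on $D_j$. The bounds on $\mathcal N_j$ in Section S.4 and on $F_j-f_j$ finish the proof, because $D_j\setminus D_j^-(2h_j)$ has volume $O(h_j)$. □

## S.6 Proof of Theorem 4

*Upper bounds.* The bandwidths in (ii) satisfy (A4) and (A5). They also satisfy $(nh_j^{L_j})^{-1/2}\le n^{-\gamma_j}$ and $h_k^{\nu_k}\le C(n^{-\gamma_j}+\delta_n)$. Theorem 2 applies along any sequence of laws in $\mathcal P_n$, which proves (ii).

For (iii), use these bandwidths with the smallest $\gamma_j$. Then $\gamma_jL_k/\nu_k\le L_k/(2\nu_k+L_k)<1-2/\alpha$ and $(nh_k^{L_k})^{-1/2}\le n^{-\gamma_j}$ for every $k$. The sup-norm case is the same with $n/\log n$.

*Lower bounds.* It suffices to bound the error below by each term of the rate separately. We use responses on a line in $\mathbb H$, identified with $\mathbb R$. Let $W$ be uniform on a cube $[-R,R]^{L_1+\dots+L_d}$ whose interior contains $D^+$. We specify each regression map $f$ and center its components afterwards.

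First take exact data, $\xi=W$, standard normal errors and $f$ depending only on $x_j$. By Theorem 1 of Stone (1982), every estimator of such a $\nu_j$-smooth $f$ has, in the worst case and whp, error at least $cn^{-\gamma_j}$ in $L^2$. The same holds with $c(n/\log n)^{-\gamma_j}$ in sup-norm. Since $f_0$ is estimable at rate $n^{-1/2}$, these bounds also hold for $f_j$.

For each term of $\delta_n$, we give two members of $\mathcal P_n$ under which the i.i.d. observed data have the same law. Write $s=x_{j1}/R$ and $t=x_{k1}$. In (a) and (b), $\epsilon$ is an independent random sign. In (b) and (c), $\tilde Y=Y$.

(a) *The term $b_n$.* Let $\tilde\xi=\xi=W$ and $\tilde Y=\epsilon$. Take $f=0$ or $f=b_ns$.

(b) *The term $a_{nk}$ when $\nu_k\ge1$*, where $k=j$ is allowed. In the first model, $\xi=W$ and $f=t+a_{nk}s$. In the second, $\xi$ is obtained from $W$ by replacing the coordinate $t$ by $t+a_{nk}s$, and $f=t$. Put $\tilde\xi=W$ in both. The responses coincide, and both design densities are constant on $D^+$ for large $n$.

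(c) *The term $a_{nk}^{\nu_k}$ when $\nu_k<1$ and $a_{nk}>0$.* Choose $\ell\in[a_{nk}/2,a_{nk}]$ with $2R/\ell$ an integer, and let $\sigma(t)=\sin(2\pi t/\ell)$. The Hölder norm of $\ell^{\nu_k}\sigma$ is bounded. Obtain $\tilde\xi$ from $\xi$ by rounding the coordinate $t$ down to the grid $-R+\ell\mathbb Z$. Let $Y\in\{-1,1\}$ have conditional mean $f(\xi)$. The law of the data is then determined by the law of $\tilde\xi$ and by $\mathrm E(f(\xi)\mid\tilde\xi)$.

- If $k=j$, let $\xi=W$, and take $f=\ell^{\nu_k}\sigma(t)$ or $f=0$. Both conditional means vanish.
- If $k\ne j$, give $\xi$ the density proportional to $1+s\sigma(t)/2$ on the cube, and take $f=\ell^{\nu_k}\sigma(t)$ or $f=\ell^{\nu_k}s/4$. On each grid cell, $\sigma$ has average $0$ and $\sigma^2$ has average $1/2$. Hence both conditional means equal $\ell^{\nu_k}s/4$.

In every model $\tilde\xi$ is a function of $\xi$, so (B) holds. In every pair, the difference of the $j$th components has $L^2(D_j)$ distance from the constants at least $c$ times the term in question. For $\sigma$, this follows from the Riemann–Lebesgue lemma. Since $D$ is a product, the two maps $f$ are separated by the same order in $L^2(D)$. Any estimator therefore errs by at least half the separation, with probability at least $1/2$, under one of the two laws. The sup-norm is at least a constant multiple of the $L^2$ norm, which completes the proof. □

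## S.7 Proof of Theorem 5

*The stochastic term.* By Lemma S.4, (S.8) and the continuity of $p$, the matrix $A_{z,j}(x_j)$ converges in probability to $p_j(x_j)\int v_jv_j^\top K_j$. Put
$$w_*^i=\frac{I(\xi^i\in D)\,K_j^*((\xi_j^i-x_j)/h_j)}{nh_j^{L_j}\,p_j(x_j)}.$$
By Lemma S.6(i), (K1) and (S.4), uniformly in $i$,
$$n|w_{z,j}^i(x_j)-w_*^i|\le C\omega_j^i(x_j)\{o_p(1)+1_S(\xi^i)\}+|\rho^i(x_j)|.$$
Hence $\sum_i(w_{z,j}^i(x_j)-w_*^i)^2=o_p(1/(nh_j^{L_j}))$. Conditioning on $\mathcal F_n$ gives
$$(nh_j^{L_j})^{1/2}\mathcal N_j(x_j)=Z_{nj}+o_p(1),\qquad Z_{nj}=(nh_j^{L_j})^{1/2}\sum_iw_*^i\epsilon^i.$$

Each $Z_{nj}$ is a sum of centered i.i.d. elements. Its covariance operator is
$$p_j(x_j)^{-2}\int K_j^*(t)^2\,\Sigma_j(x_j+h_jt)\,dt.$$
At a Lebesgue point, this converges in trace norm to the covariance of $G_j$, which implies tightness. The cross-covariances are $O((h_j^{L_j}h_k^{L_k})^{1/2})$. The $\alpha$th moments of the summands add up to $O((nh_j^{L_j})^{1-\alpha/2})$. Lyapunov's theorem for linear functionals, together with tightness, gives $(Z_{nj})_j\overset d\to(G_j)_j$. With (S.11), this proves (i).

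*The bias in (ii).* The additive maps form a closed subspace of $L^2(D,p)$, because they do so for Lebesgue measure and $p$ is bounded above and below. So the projection exists. Its normal equations are
$$\int_{D_{-j}}p\sum_k\Delta_k\,dx_{-j}=\int_{D_{-j}}p\sum_k\beta_k\,dx_{-j}\qquad(1\le j\le d).\tag{S.16}$$
Solving the $j$th equation for $\Delta_j$ shows that it has a continuous version. Let $\Delta=(\Delta_j)_j$.

We have $\bar h^2\asymp r_n$ and $\lambda_n\asymp r_n^2\log n$, so the bound in (S.13) is $o_p(r_n)$. By (S.14) and (S.15), $R_{z,j}/r_n$ converges in probability to the right side of (S.16), uniformly on $D_j^-(2h_j)$.

By Lemma S.4, (S.8) for $A_\xi$, and Lemma S.3(i) for $B_\xi\Delta$,
$$\|(A_z+B_z)\Delta-(\bar A+\bar B)\Delta\|_\infty=o_p(1).$$
By uniform continuity, the $j$th block of $(\bar A+\bar B)\Delta$ converges to the left side of (S.16), uniformly on $D_j^-(2h_j)$.

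Thus each block of $R_z/r_n-(A_z+B_z)\Delta$ is uniformly $o_p(1)$ on $D_j^-(2h_j)$, and it is uniformly $O_p(1)$ on $D_j$. Lemma S.6(ii) and (S.9) give
$$r_n^{-1}\Gamma_{z,j}R_z(x_j)=\Pi_{z,j}\Delta(x_j)+o_p(1)=\Delta_j(x_j)-\frac{\int_D\Delta_jp}{\int_Dp}+o_p(1).$$
By (S.14) and (S.15), $P_zT_j/(r_nP_z1)$ converges in probability to $\int_D\beta_jp/\int_Dp$. This cancels the constant above. Now (S.10) and (S.12) yield
$$r_n^{-1}\{\hat f_j(x_j)-f_j(x_j)\}=\Theta_j(x_j)+r_n^{-1}\mathcal N_j(x_j)+o_p(1).$$
Finally, $r_n^{-1}(nh_j^{L_j})^{-1/2}$ tends to $\kappa_j^{-L/2}$ if $L_j=L$, and to zero otherwise. □

## S.8 Proof of Theorem 6

Condition (B) was used only for $\mathcal N_j$. Let $\bar z=(\bar\xi^i)_i$, which is $\mathcal F_n$-measurable and admissible whp. In the case $m=1$, let $\bar z$ be the true design and let $\mathcal F_n$ be the $\sigma$-field it generates. All rates and limits proved for $\mathcal N_j$ under (B) then hold for $\bar{\mathcal N}_j=\Gamma_{\bar z,j}s_{\bar z}(\epsilon)$. It remains to bound
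$$\mathcal N_j-\bar{\mathcal N}_j=(\Gamma_{z,j}-\Gamma_{\bar z,j})s_{\bar z}(\epsilon)+\Gamma_{z,j}\{s_z(\epsilon)-s_{\bar z}(\epsilon)\}.\tag{S.17}$$

By Lemmas S.4 and S.5 and the resolvent identity, $\Gamma_{z,j}-\Gamma_{\bar z,j}$ has norm at most $C(\eta_n+\lambda_n)$ for the sup-norms. Lemma S.3(ii) gives $\|s_{\bar z}(\epsilon)\|_\infty=O_p(\lambda_n^{1/2})$. So the first term in (S.17) is uniformly $O_p(\tau_n)$.

For the second term, consider the $k$th block of $s_z(\epsilon)-s_{\bar z}(\epsilon)$. Indices with $\xi^i\notin D\cup S$ contribute nothing. By Lemma S.2 and (S.3), indices with $\xi^i\in S$ contribute at most
$$C\{(a_{nk}/h_k)\iota_k(x)+a_n\}+O_p(n^{1/\alpha}\lambda_n).$$

If $\xi^i\in D\setminus S$, the segment from $\bar\xi^i$ to $\tilde\xi^i$ lies in $D$. By (F2) and the lower bound on the denominator in (3.1), the derivatives of $\Phi_k(x,u)$ in $u$ of order $l\le m-1$ are $O(h_k^{-L_k-l})$. Their Lipschitz constants in $(x,u)$ are $O(h_k^{-L_k-l-1})$. For $m=1$ this is (K1). Taylor's formula gives, for each coordinate of $\Phi_k$,
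$$\Phi_k(x,\tilde\xi_k^i)-\Phi_k(x,\bar\xi_k^i)=\sum_{l=1}^{m-1}\langle W_l^i(x),\hat\theta^{\otimes l}\rangle+O(\eta_n^m\omega_k^i(x)).$$
Here $W_l^i(x)\in\mathbb H_*^{\otimes l}$ is $1/l!$ times the $l$th derivative tensor at $\bar\xi_k^i$, with the adjoint of $U_k^i$ applied to each factor. Set $W_l^i=0$ for the other indices.

These tensors are $\mathcal F_n$-measurable. Whp they satisfy $\|W_l^i(x)\|\le C\eta_n\omega_k^i(x)$ and have Lipschitz constants at most $\eta_nn^C$. Since $\|\hat\theta\|\le1$, Lemma S.3(ii) gives
$$\sup_x\Big\|\frac1n\sum_i\langle W_l^i(x),\hat\theta^{\otimes l}\rangle\epsilon^i\Big\|\le\sup_x\Big\|\frac1n\sum_iW_l^i(x)\otimes\epsilon^i\Big\|=O_p(\eta_n\lambda_n^{1/2}).$$
By the last part of Lemma S.2, the Taylor remainders contribute $O_p(\eta_n^m)$.

We now apply Lemma S.6(ii) with $t=O_p(\tau_n+a_n)$ and $t_k=Ca_{nk}/h_k$. Since $\sum_kt_k(h_k+\lambda_n)\le C(a_n+\lambda_n)$, we obtain, uniformly on $D_j$,
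$$\|\mathcal N_j(x)-\bar{\mathcal N}_j(x)\|\le O_p(\tau_n+a_n)+C(a_{nj}/h_j)\iota_j(x).$$
Part (i) follows because $\int\iota_j\le Ch_j$. Part (ii) follows because $\iota_j$ vanishes at a fixed interior point for large $n$. □
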